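# Kinetic energy estimates and optimal Neumann control for the stationary Navier–Stokes equations in smooth domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a stress boundary condition, the energy identity does not bound solutions of the stationary Navier–Stokes equations. For this reason, optimal control problems for these equations have been posed with an $L^4$ tracking functional instead of least squares. We show that in smooth bounded domains in two and three dimensions, at every Reynolds number, the kinetic energy and the data bound the $L^2$-norm of the normal velocity on the boundary. In two dimensions they also bound the $H^1$-norm of the velocity, polynomially. In three dimensions the kinetic energy is supercritical, yet smallness of the scaled energy and data at a single scale gives an $H^1$ bound up to the boundary.

We deduce that the least squares problem with unconstrained distributed and Neumann controls has a global minimizer. This holds for all data in two dimensions, and for every $H^1$ target and sufficiently small control weight in three dimensions. With $L^3$ tracking, the three-dimensional problem is solvable for every $L^3$ target and every positive weight. In two dimensions we also prove the $H^1$ bound, uniformly in the mesh size, for a conservative mixed finite element method on quasi-uniform meshes, and show that discrete global minimizers converge along subsequences.

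## 1. Introduction

We wish to bring a steady viscous flow close to a prescribed velocity field $u_0$ by means of a distributed control $g_d$ and a boundary control $g_b$. The velocity $u$ and pressure $p$ obey

$$-\nu\operatorname{div}(\nabla u+\nabla u^T)+u\cdot\nabla u+\nabla p=f_d+g_d\quad\text{in }\Omega,\tag{1.1}$$

$$\operatorname{div}u=0\quad\text{in }\Omega,\tag{1.2}$$

$$-pn+\nu(\nabla u+\nabla u^T)n+\nu\alpha u=f_b+g_b\quad\text{on }\Gamma.\tag{1.3}$$

Here $\Omega\subset\mathbb R^d$, $d=2$ or $3$, is a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $n$. The viscosity $\nu>0$ is arbitrary, $\alpha$ is a smooth positive function, and $f_d\in L^2(\Omega)$ and $f_b\in L^2(\Gamma)$ are given. With $g=(g_d,g_b)$ and a weight $\beta>0$, the cost is

$$\mathcal J_r(u,g)=\frac1r\int_\Omega|u-u_0|^r+\frac\beta2\|g\|^2,\qquad \|g\|^2=\int_\Omega|g_d|^2+\int_\Gamma|g_b|^2 .\tag{1.4}$$

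Gunzburger, Hou, and Svobodny [11] analyzed this problem with $L^4$ tracking. In Remark 1 of their §2 they explain why their existence proof does not cover the least squares case $r=2$. Testing (1.1) with $u$ leaves the flux of kinetic energy, $\frac12\int_\Gamma(u\cdot n)|u|^2$, which is cubic and has no sign. The functional must therefore supply the bound on the state.

The same flux is responsible for the small data restrictions in the theory of open boundaries [12]. Even zero data may admit nonzero solutions [13]. A common remedy is to change the boundary condition so as to compensate for incoming energy [1, 2, 5]. For Neumann control without such a change, Fursikov and Rannacher [6] constrain the state, while Vexler and Wagner [15], in a time-dependent problem, again draw the bound from the functional.

Interpolation gives

$$\int_\Gamma|u|^3\le C\|u\|_{L^4(\Omega)}^2\|u\|_{H^1(\Omega)}\le C\|u\|_{L^d(\Omega)}\|u\|_{H^1(\Omega)}^2 .$$

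Accordingly, the argument of [11] extends to $r>d$, and to $r=d$ for small states. For $r<d$ it fails even for small states. Indeed, the scaling $u\mapsto\lambda u(\lambda\,\cdot)$ of the equations sends the $L^r$-norm to zero and the $H^1$-norm to infinity as $\lambda\to\infty$.

We pass this threshold by using the balance of momentum. If the test field equals $\chi n$ on $\Gamma$, the convective term produces the boundary integral $\int_\Gamma\chi\,(u\cdot n)^2$. The field can be chosen so that all the other terms are controlled by the kinetic energy and the data. The device is related to the Rellich multipliers that give hidden boundary regularity for the wave equation [14], although here the positive boundary density comes from the nonlinearity. Incompressibility forces $\chi$ to have mean zero, so only differences of averages of $(u\cdot n)^2$ are controlled. We recover the averages themselves by an induction on scales about a well-chosen boundary point.

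Let $F\in H^1(\Omega)^*$ denote the total force, and put

$$N=\nu^{-1}\|u\|_{L^2(\Omega)}+\nu^{-2}\|F\|_{H^1(\Omega)^*}.$$

We prove that every weak solution satisfies

$$\|u\cdot n\|_{L^2(\Gamma)}\le C\nu(N+N^2)\quad(d=2,3),\qquad \|u\|_{H^1(\Omega)}\le C\nu(N+N^5)\quad(d=2),\tag{1.5}$$

where $C$ depends only on $\Omega$ and $\alpha$. We also prove a boundary $\varepsilon$-regularity theorem in the spirit of [3], whose hypothesis involves neither the pressure nor the gradient or trace of the velocity. For $d=3$ it gives an $H^1$ bound for solutions with bounded data that are close in $L^2$ to a bounded subset of $L^3$.

These estimates settle the existence question for least squares tracking in smooth plane domains. In three dimensions they settle it, at any Reynolds number, for small $\beta$ in two cases: $H^1$ targets with unconstrained controls, and nearly attainable targets. We do not prove existence for $d=3$, $r=2$, and arbitrary $\beta$. There we show only that a minimizing sequence has a subsequence bounded in $H^1$ away from finitely many boundary points. Our proofs use the smoothness of $\Gamma$ and do not cover the polyhedral domains allowed in [11].

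The estimates are derived in §2 and applied to the optimization problem in §3. In §4 we treat finite element approximations in two dimensions, and in §5 two other boundary conditions. We close this section with notation.

The norms of $H^s(\Omega)$, $L^2(\Gamma)$, and $H^1(\Omega)^*$ are written $\|\cdot\|_s$, $\|\cdot\|_{0,\Gamma}$, and $\|\cdot\|_*$, for scalar and vector functions alike. Let $S(v)=\nabla v+\nabla v^T$, let $V=\{v\in H^1(\Omega):\operatorname{div}v=0\}$, and set

$$a(u,v)=\int_\Omega S(u):\nabla v+\int_\Gamma\alpha\,u\cdot v,\qquad c(u,v)=\int_\Omega(u\cdot\nabla u)\cdot v .$$

The form $a$ is symmetric and, by Korn's inequality, coercive on $H^1(\Omega)$. For $u\in V$,

$$c(u,v)=\int_\Gamma(u\cdot n)(u\cdot v)-\int_\Omega u\otimes u:\nabla v,\qquad c(u,u)=\frac12\int_\Gamma(u\cdot n)|u|^2.\tag{1.6}$$

A *weak solution* with force $F$ is a field $u\in V$ such that

$$\nu a(u,v)+c(u,v)=\langle F,v\rangle\qquad\forall v\in V.\tag{1.7}$$

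For (1.1)–(1.3) the force is

$$\langle F_g,v\rangle=\int_\Omega(f_d+g_d)\cdot v+\int_\Gamma(f_b+g_b)\cdot v .$$

The pressure is recovered uniquely in $L^2(\Omega)$, since the divergence maps $H^1(\Omega)$ onto that space. Taking $v=u$ in (1.7) gives

$$\nu\|u\|_1^2\le C\|F\|_*\|u\|_1+C\int_\Gamma|u\cdot n|\,|u|^2.\tag{1.8}$$

When $d=2$ we will use the multiplicative inequalities

$$\|w\|_{L^4(\Omega)}^2+\|w\|_{0,\Gamma}^2\le C\|w\|_0\|w\|_1,\qquad\|w\|_{L^4(\Gamma)}^2\le C\|w\|_0^{1/2}\|w\|_1^{3/2}.\tag{1.9}$$

## 2. A priori estimates

In this section $u$ is any weak solution. Replacing $(u,F)$ by $(u/\nu,F/\nu^2)$, we assume that $\nu=1$. Constants depend only on $\Omega$ and $\alpha$ unless otherwise indicated.

We write $\Omega_\rho(x)=\Omega\cap B_\rho(x)$ and $\Gamma_\rho(x)=\Gamma\cap B_\rho(x)$. Radii satisfy $0<\rho\le\rho_0$, where $\rho_0<1$ is small and fixed. The scaled $L^2$ and $H^1$ quantities are

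$$e(x,\rho)=\rho^{1-d/2}\|u\|_{L^2(\Omega_\rho(x))}+\rho^{2-d/2}\|F\|_*,$$

$$E(x,\rho)=\rho^{1-d/2}\|u\|_{L^2(\Omega_\rho(x))}+\rho^{2-d/2}\|\nabla u\|_{L^2(\Omega_\rho(x))}.$$

### 2.1. The balance of normal momentum

For $x\in\Gamma$, choose an area preserving parametrization $\gamma$ of $\Gamma$ near $x$, with $\gamma(0)=x$ and $D\gamma(0)$ an isometry. For $d=2$ use arc length. For $d=3$, write $\Gamma$ as a graph over its tangent plane, with area element $\sigma(z)\,dz$, and use the coordinates $y_1=\int_0^{z_1}\sigma(s,z_2)\,ds$, $y_2=z_2$. The derivatives of $\gamma$ are bounded uniformly in $x$.

Fix $\psi\in C_c^\infty(\mathbb R^{d-1})$, supported in $|y|<1/2$, with $0\le\psi\le1$ and $\psi=1$ for $|y|\le1/3$. Define $\psi_{x,\rho}(\gamma(y))=\psi(y/\rho)$. For small $\rho_0$, this function equals $1$ on $\Gamma_{\rho/4}(x)$ and is supported in $\Gamma_\rho(x)$. Put

$$m(x,\rho)=\rho^{3-d}\int_\Gamma\psi_{x,\rho}\,(u\cdot n)^2 .$$

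The trace theorem and scaling give

$$m(x,\rho)\le CE(x,\rho)^2,\qquad\rho^{4-d}\int_{\Gamma_\rho(x)}|u|^3\le CE(x,\rho)^3.\tag{2.1}$$

**Lemma 2.1.** *Let $x\in\Gamma$ and $\chi=\psi_{x,\rho}-2^{d-1}\psi_{x,\rho/2}$. There exist a smooth field $v\in V$ and a smooth function $q$, both supported in $\overline\Omega\cap B_\rho(x)$, such that $v=\chi n$ on $\Gamma$,*

$$|v|+\rho\,(|\nabla v|+|q|)+\rho^2(|\nabla^2v|+|\nabla q|)\le C,\tag{2.2}$$

*and*

$$a(w,v)=\int_\Omega w\cdot(\nabla q-\Delta v)+\int_\Omega q\operatorname{div}w\qquad\forall w\in H^1(\Omega).\tag{2.3}$$

*Proof.* The field $W(y)=-y\int_1^2\lambda^{d-2}\psi(\lambda y)\,d\lambda$ is smooth, is supported in $|y|<1/2$, and satisfies

$$\operatorname{div}W=\psi(y)-2^{d-1}\psi(2y).$$

Let $Z(y)$ be the coordinate vector of the surface gradient of $\chi$, so that $D\gamma\,Z=\nabla_\Gamma\chi$. Let $\eta$ be a smooth function supported in $[0,1/4)$ and equal to $1$ near $0$. Set

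$$\Psi(y,t)=\eta(t/\rho)\Big(\rho W(y/\rho)+\tfrac12t^2Z(y)\Big).$$

Derivatives of $\Psi$ of order $k$ are bounded by $C_k\rho^{1-k}$.

We use normal coordinates $\Theta(y,t)=\gamma(y)-t\,n(\gamma(y))$. Their Jacobian $J=|\det D\Theta|$ equals $1$ at $t=0$. Define

$$v\circ\Theta=J^{-1}D\Theta\,\big(\partial_t\Psi,\,-\operatorname{div}_y\Psi\big).$$

This is the Piola transform of a solenoidal field, so $\operatorname{div}v=0$. It has the stated support and bounds.

At $t=0$ we have $\partial_t\Psi=0$, $\partial_t^2\Psi=Z$, and $\operatorname{div}_y\Psi=\chi\circ\gamma$. Since $\partial_t\Theta=-n$ is independent of $t$, it follows that $v=\chi n$ on $\Gamma$ and that the tangential part of $\partial_nv$ is $-\nabla_\Gamma\chi$. For every tangent vector $\tau$,

$$\tau\cdot S(v)n=\tau\cdot\partial_nv+n\cdot\partial_\tau v=-\partial_\tau\chi+\partial_\tau\chi=0 .$$

Extend $n$ and $\alpha$ to be constant along normals, and put $q=n\cdot S(v)n+\alpha\,v\cdot n$. Then (2.2) holds, and $S(v)n+\alpha v=qn$ on $\Gamma$. Hence

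$$a(w,v)=-\int_\Omega w\cdot\Delta v+\int_\Gamma q\,w\cdot n .$$

The divergence theorem gives (2.3). $\square$

**Lemma 2.2.** *For $x\in\Gamma$,*

$$|m(x,\rho)-4m(x,\rho/2)|\le C\big(e(x,\rho)+e(x,\rho)^2\big).\tag{2.4}$$

*Proof.* Insert the field of Lemma 2.1 in (1.7). By (1.6) and (2.3),

$$\int_\Gamma\chi\,(u\cdot n)^2=\int_\Omega u\otimes u:\nabla v+\int_\Omega u\cdot(\Delta v-\nabla q)+\langle F,v\rangle .$$

By (2.2), the right-hand side is at most

$$C\Big(\rho^{-1}\|u\|^2_{L^2(\Omega_\rho(x))}+\rho^{d/2-2}\|u\|_{L^2(\Omega_\rho(x))}+\rho^{d/2-1}\|F\|_*\Big)$$

in absolute value. Multiplication by $\rho^{3-d}$ gives (2.4). $\square$

### 2.2. A local energy estimate

The next lemma is a Caccioppoli inequality. As in Giaquinta and Modica [9], we avoid the pressure by correcting the divergence of the test field.

**Lemma 2.3.** *There exists $\varepsilon_1>0$ such that, if $x\in\Gamma$ and $m(x,\rho)\le\varepsilon_1$, then*

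$$E(x,\rho/8)\le C\big(e(x,\rho)+e(x,\rho)^3\big).\tag{2.5}$$

*The same estimate holds whenever $B_\rho(x)\subset\Omega$.*

*Proof.* Let $R=\rho/4$ and replace $u$ by $Ru(x+R\,\cdot)$. The equation keeps its form, with $\alpha$ multiplied by $R$. Let $\Omega_t$ and $\Gamma_t$ be the parts of the rescaled domain and boundary that lie in $B_t(0)$. For $1/2\le t\le1$ the sets $\Omega_t$ are uniformly Lipschitz, so the Korn, Sobolev, and trace constants are uniform.

Write $e=e(x,\rho)$ for the original quantity. After rescaling,

$$\|u\|_{L^2(\Omega_1)}\le Ce,\qquad\|u\cdot n\|_{L^2(\Gamma_1)}^2\le\varepsilon_1,\qquad|\langle F,v\rangle|\le Ce\|v\|_{H^1(\Omega_1)},$$

the last inequality holding for $v$ vanishing outside $B_1$.

Let $1/2\le s<t\le1$, $L=(t-s)^{-1}$, and $D(t)=\|u\|_{H^1(\Omega_t)}$. Choose $\varphi\in C_c^\infty(B_t)$ with $0\le\varphi\le1$, $\varphi=1$ on $B_s$, and $|\nabla\varphi|\le CL$. In the interior case $u\cdot\nabla\varphi^2$ has mean zero on $B_t$. In the boundary case we extend it by a constant on $B_t\setminus\Omega_t$ to achieve this. That set has measure bounded below, so the extension has $L^2$-norm at most $CLe$.

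On a ball, the divergence has a bounded right inverse from mean zero $L^2$ functions to $H_0^1$ [7, §III.3]. Thus there is $b\in H^1_0(B_t)$ with

$$\operatorname{div}b=u\cdot\nabla\varphi^2\ \text{ in }\Omega_t,\qquad\|b\|_{H^1(B_t)}\le CLe .$$

We test the equation with the solenoidal field $\varphi^2u-b$. The product rule and Korn's inequality give, for some $c_1>0$,

$$a(u,\varphi^2u)\ge c_1\|\varphi u\|^2_{H^1(\Omega_1)}-CLeD(t)-CL^2e^2 .$$

The other linear terms satisfy

$$|a(u,b)|+|\langle F,\varphi^2u-b\rangle|\le CLeD(t)+CL^2e^2 .$$

For the convective term we have

$$c(u,\varphi^2u-b)=\frac12\int_{\Gamma_1}(u\cdot n)|\varphi u|^2-\frac12\int_{\Omega_t}|u|^2u\cdot\nabla\varphi^2-c(u,b).$$

Since $H^1$ traces belong to $L^4$ for $d\le3$, the boundary integral is bounded by $C\varepsilon_1^{1/2}\|\varphi u\|^2_{H^1(\Omega_1)}$. We fix $\varepsilon_1$ so that it can be absorbed. Since $\|u\|_{L^3(\Omega_t)}\le Ce^{1/2}D(t)^{1/2}$, the remaining two terms are bounded by

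$$CL\|u\|^3_{L^3(\Omega_t)}+\|u\|_{L^3(\Omega_t)}D(t)\|b\|_{L^6}\le CLe^{3/2}D(t)^{3/2}.$$

Young's inequality now yields

$$D(s)^2\le\tfrac1{32}D(t)^2+C(t-s)^{-4}(e^2+e^6).$$

Iterate this along the radii $1-2^{-j}$, $j\ge1$. The resulting series is geometric with ratio $16/32$, and the remainder tends to zero because $D(1)<\infty$. Hence $D(1/2)^2\le C(e^2+e^6)$, which is (2.5). $\square$

### 2.3. Small kinetic energy at a single scale

We now remove the hypothesis on $u\cdot n$ from Lemma 2.3.

**Lemma 2.4.** *There exists $\varepsilon_2\in(0,1]$ such that, if $x\in\Gamma$ and $e(x,s)\le\varepsilon_2$ for all $0<s\le\rho$, then $m(x,\rho)\le\varepsilon_1$.*

*Proof.* Suppose that $s\le\rho$ and $m(x,s/2)\le\varepsilon_1$. Lemma 2.3 and (2.1) give $m(x,s/16)\le C\varepsilon_2^2$. Four applications of Lemma 2.2 then give

$$m(x,s)\le4^4\,m(x,s/16)+C\varepsilon_2\le C\varepsilon_2\le\varepsilon_1,$$

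provided $\varepsilon_2$ is small. Thus the inequality $m\le\varepsilon_1$ passes from radius $s/2$ to radius $s$. It holds at radius $2^{-j}\rho$ for large $j$, because $u\cdot n\in L^2(\Gamma)$ and $d\le3$. The lemma follows by induction. $\square$

Smallness of $e$ at one scale need not persist at smaller scales about the same point. It does persist about a nearby point.

**Lemma 2.5.** *For every $x\in\Gamma$ and $\rho\le\rho_0$ there exists $x'\in\Gamma_{\rho/32}(x)$ such that*

$$e(x',s)\le C(s/\rho)^{1/2}e(x,\rho)\qquad\text{for }0<s\le\rho/2.\tag{2.6}$$

*Proof.* The term containing $F$ satisfies (2.6), since $2-d/2\ge1/2$. Let $I=\int_{\Omega_\rho(x)}|u|^2$, which we may assume positive. It suffices to find $x'$ such that

$$\int_{\Omega_s(x')}|u|^2\le\Lambda(s/\rho)^{d-1}I\qquad\text{for }0<s\le\rho/2,$$

with a constant $\Lambda$ depending only on $\Omega$.

If there is no such point, every $x'\in\Gamma_{\rho/32}(x)$ is the center of a ball on which this inequality fails. These balls lie in $B_\rho(x)$. By the Vitali covering lemma, there is a disjoint subfamily, with radii $s_i$, whose fivefold enlargements cover $\Gamma_{\rho/32}(x)$. Disjointness gives $\sum s_i^{d-1}\le\rho^{d-1}/\Lambda$. Comparison of surface measures gives $\rho^{d-1}\le C\sum s_i^{d-1}$. These inequalities are incompatible when $\Lambda>C$. $\square$

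**Theorem 2.6.** *Let $d=2$ or $3$. There exists $\varepsilon_0>0$ such that, if $x\in\Gamma$ and $e(x,\rho)\le\varepsilon_0$ for some $\rho\le\rho_0$, then*

$$E(x,\rho/32)\le Ce(x,\rho).\tag{2.7}$$

*If every $x\in\Gamma$ has such a radius in an interval $[\rho_*,\rho_0]$, where $\rho_*>0$, then*

$$\|u\|_1\le C\big(\|F\|_*+\rho_*^{-3/2}\big).\tag{2.8}$$

*Proof.* Take $x'$ from Lemma 2.5. For small $\varepsilon_0$, Lemma 2.4 gives $m(x',\rho/2)\le\varepsilon_1$. Lemma 2.3 then gives $E(x',\rho/16)\le Ce(x,\rho)$. Since $B_{\rho/32}(x)\subset B_{\rho/16}(x')$, we obtain (2.7).

Under the second hypothesis, (2.1) and (2.7) show that

$$\int_{\Gamma_{\rho_*/32}(x)}|u|^3\le C\rho_*^{d-4}\qquad\forall x\in\Gamma .$$

At most $C\rho_*^{1-d}$ of these sets are needed to cover $\Gamma$. Hence $\int_\Gamma|u|^3\le C\rho_*^{-3}$, and (2.8) follows from (1.8). $\square$

### 2.4. Estimates for large solutions

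Recall that $N=\|u\|_0+\|F\|_*$ when $\nu=1$.

**Theorem 2.7.** *For $d=2$ or $3$, every weak solution satisfies*

$$\|u\cdot n\|_{0,\Gamma}\le C(N+N^2).\tag{2.9}$$

*Proof.* There is $c_0>0$ such that $N\le c_0$ implies $e(x,\rho_0)\le\varepsilon_0$ for all $x\in\Gamma$. In that case (2.7) and a finite covering give $\|u\|_{0,\Gamma}\le CN$.

Suppose that $N\ge c_0$, and fix $x\in\Gamma$. Lemma 2.5, applied at radius $\rho_0$, gives a point $x'$ with

$$e(x',s)\le C_1Ns^{1/2}\qquad\text{for }s\le\rho_0/2 .$$

Let $s_*$ be the largest of the numbers $2^{-j}\rho_0$, $j\ge1$, for which $C_1Ns_*^{1/2}\le\varepsilon_2$. Then $s_*^{-1}\le CN^2$, and $m(x',s_*)\le\varepsilon_1$ by Lemma 2.4.

Dividing (2.4) by the square of the radius, we have

$$\frac{m(x',s)}{s^2}\le\frac{m(x',s/2)}{(s/2)^2}+C\big(Ns^{-3/2}+N^2s^{-1}\big).$$

Summation over the dyadic radii from $2s_*$ to $\rho_0/2$ gives

$$m(x',\rho_0/2)\le C\big(s_*^{-2}+Ns_*^{-3/2}+N^2s_*^{-1}\big)\le CN^4 .$$

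This bounds the integral of $(u\cdot n)^2$ over $\Gamma_{\rho_0/32}(x)$. A finite covering completes the proof. $\square$

**Theorem 2.8.** *For $d=2$, every weak solution satisfies*

$$\|u\|_1\le C(N+N^5).\tag{2.10}$$

*Moreover, for each $r>8/5$, the norm $\|u\|_1$ is bounded in terms of $\|u\|_{L^r(\Omega)}$ and $\|F\|_*$.*

*Proof.* By (1.8) and (1.9),

$$\|u\|_1^2\le C\|F\|_*\|u\|_1+C\|u\cdot n\|_{0,\Gamma}\|u\|_0^{1/2}\|u\|_1^{3/2}.$$

Hence $\|u\|_1\le C\|F\|_*+C\|u\cdot n\|^2_{0,\Gamma}\|u\|_0$, and (2.10) follows from (2.9).

The second assertion is now clear for $r\ge2$. For $8/5<r<2$, insert the Gagliardo–Nirenberg inequality $\|u\|_0\le C_r\|u\|_{L^r}^{r/2}\|u\|_1^{1-r/2}$ in (2.10), and note that $5(1-r/2)<1$. $\square$

**Theorem 2.9.** *Let $d=3$. For every $M>0$ there exist $\delta_M>0$ and $C_M$ with the following property. If $\|F\|_*\le M$, and $\|u-w\|_0\le\delta_M$ for some $w$ with $\|w\|_{L^3(\Omega)}\le M$, then $\|u\|_1\le C_M$.*

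*Proof.* Let $0<\theta\le\rho_0$, let $k$ be a positive integer, and fix $x\in\Gamma$. The sets $\Omega_{\theta^j}(x)\setminus\Omega_{\theta^{j+1}}(x)$, $1\le j\le k$, are disjoint. On one of them the $L^3$-norm of $w$ is at most $Mk^{-1/3}$. Hölder's inequality on this set and on the inner ball gives

$$e(x,\theta^j)\le CM\big(k^{-1/3}+\theta^{1/2}\big)+\theta^{-k/2}\delta_M .$$

Choose $k$ and $\theta$, and then $\delta_M$, so that the right-hand side is at most $\varepsilon_0$. These choices do not depend on $x$. Now apply (2.8) with $\rho_*=\theta^k$. $\square$

If only the kinetic energy and the data are bounded, we have the following result.

**Theorem 2.10.** *Let $d=3$, and let $u_k$ be weak solutions with forces $F_k$ such that $\|u_k\|_0+\|F_k\|_*\le M$. There exist a subsequence and a set $\Sigma\subset\Gamma$ of at most $C(M+M^2)^2$ points such that $u_k$ is bounded in $H^1$ outside every neighborhood of $\Sigma$. At each $x\in\Sigma$,*

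$$\liminf_{k\to\infty}\int_{\Omega_\rho(x)}|u_k|^2\ge\tfrac14\varepsilon_0^2\,\rho\qquad\text{for all sufficiently small }\rho.\tag{2.11}$$

*Proof.* By Theorem 2.7, a subsequence of the measures $(u_k\cdot n)^2\,d\Gamma$ converges weakly to a measure $\mu$ of mass at most $C(M+M^2)^2$. Let $\Sigma$ be the set of atoms of $\mu$ of mass at least $\varepsilon_1/2$.

If $x\in\Gamma\setminus\Sigma$, then $\int\psi_{x,\rho}\,d\mu<\varepsilon_1$ for some $\rho$. Lemma 2.3 therefore bounds $u_k$ in $H^1$ near $x$. It does the same near interior points, and the first assertion follows by compactness.

If (2.11) fails at a radius $\rho\le\rho_0$ with $\rho^{1/2}M\le\varepsilon_0/2$, Theorem 2.6 bounds a further subsequence in $H^1$ near $x$. Its traces are bounded in $L^4$ near $x$, so $\mu$ has no atom at $x$. $\square$

*Remark.* If $N$ is small, (2.1), (2.7), and (1.8) give $\|u\|_1\le CN$ also for $d=3$. Solutions that are small in $H^1$ are unique. For small data, therefore, the small solution is the only weak solution whose kinetic energy lies below a fixed positive threshold.

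## 3. The existence of optimal solutions

We return to arbitrary $\nu>0$. Let $\mathcal G$ be a closed convex subset of $L^2(\Omega)\times L^2(\Gamma)$. This allows pointwise bounds on the controls, purely Neumann controls, and controls acting on part of $\Omega$ or $\Gamma$. The admissible set is

$$\mathcal U_{ad}=\{(u,g)\in V\times\mathcal G:\ \mathcal J_r(u,g)<\infty\text{ and (1.7) holds with }F=F_g\}.$$

We call the controls *unconstrained* if $\mathcal G$ is the whole space. In that case $u=0$, $g=-(f_d,f_b)$ is admissible for every $u_0\in L^r(\Omega)$. An *optimal solution* is a global minimizer of $\mathcal J_r$ over $\mathcal U_{ad}$.

**Theorem 3.1.** *Let $d=2$ and $8/5<r<\infty$, or let $d=3$ and $3\le r<\infty$. Let $\nu,\beta>0$ and $u_0\in L^r(\Omega)$. If $\mathcal U_{ad}$ is not empty, an optimal solution exists. In particular, this holds for least squares tracking in two dimensions.*

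*Proof.* Along a minimizing sequence, $u_k$ is bounded in $L^r(\Omega)$ and $g_k$ is bounded. By Theorem 2.8, or by Theorem 2.9 with $w$ equal to the solution itself, $u_k$ is bounded in $H^1(\Omega)$.

After passing to a subsequence, $g_k\rightharpoonup g\in\mathcal G$ and $u_k\rightharpoonup u$ in $V$ and in $L^r(\Omega)$. Also $u_k\to u$ in $L^4(\Omega)$, so $c(u_k,v)\to c(u,v)$ for every $v\in V$. Thus $(u,g)$ satisfies (1.7). It is optimal by weak lower semicontinuity. $\square$

For least squares tracking in three dimensions, we show that a good competitor leaves too little energy for the concentration described by (2.11).

**Theorem 3.2.** *Let $d=3$ and $r=2$, and let $\nu$, $f_d$, and $f_b$ be arbitrary.*

(a) *If the controls are unconstrained and $u_0\in H^1(\Omega)$, there exists $\beta_0>0$ such that an optimal solution exists for every $0<\beta\le\beta_0$.*

(b) *For any $\mathcal G$, let $u^\dagger$ be a weak solution corresponding to some $g^\dagger\in\mathcal G$. There exists $\beta_0>0$ such that an optimal solution exists whenever $0<\beta\le\beta_0$ and $u_0\in L^2(\Omega)$ satisfies $\|u_0-u^\dagger\|_0^2\le\beta$.*

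*Proof.* By the proof of Theorem 3.1, it suffices to bound the states in $H^1(\Omega)$ on one nonempty sublevel set of $\mathcal J_2$. Constants may now depend on the data.

(a) Solve $\Delta\phi=\operatorname{div}u_0$ with $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$. Then $w=u_0-\nabla\phi$ belongs to $V$, and

$$\|u-u_0\|_0^2=\|u-w\|_0^2+\|\nabla\phi\|_0^2\qquad\forall u\in V .$$

We may therefore replace $u_0$ by $w$.

Extend $w$ to a field in $H^1(\mathbb R^3)$ that is solenoidal near $\overline\Omega$. To do so, take any $H^1$ extension and correct its divergence in exterior collars of the components of $\Gamma$, placing compensating sources away from $\Gamma$.

Let $\ell=\beta^{1/4}$, and let $w_\ell$ be the convolution of the extension with a radial mollifier of width $\ell$. For small $\ell$ we have $w_\ell\in V$ and

$$\|w_\ell-w\|_0=o(\ell),\qquad\|w_\ell\|_2=o(\ell^{-1}),\qquad\|w_\ell\cdot\nabla w_\ell\|_0\le C\ell^{-1/2}.$$

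The first two relations follow from the corresponding $O$-bounds and the density of smooth functions in $H^1(\mathbb R^3)$. The third follows from $\|w_\ell\|_{L^\infty}\le C\ell^{-1/2}\|w\|_{L^6}$.

Define $g_\ell$ by inserting $u=w_\ell$ and $p=0$ in (1.1) and (1.3). Then $\|g_\ell\|=o(\ell^{-1})$, and so $\mathcal J_2(w_\ell,g_\ell)=o(\ell^2)$. Every admissible pair of no greater cost satisfies, uniformly,

$$\|u-w\|_0=o(\ell),\qquad\|g\|=o(\ell^{-1}).$$

Take $\rho=\ell^2$. For the normalized solution $u/\nu$ and every $x\in\Gamma$,

$$e(x,\rho)\le C\big(\ell^{-1}\|u-w\|_0+\ell\,\|w\|_{L^6}+\ell\,(1+\|g\|)\big)=o(1).$$

For each sufficiently small $\beta$, estimate (2.8) therefore applies on the whole sublevel set, with $\rho_*=\ell^2$.

(b) If $\mathcal J_2(u,g)\le\mathcal J_2(u^\dagger,g^\dagger)$, then

$$\|u-u_0\|_0^2+\beta\|g\|^2\le\beta\,(1+\|g^\dagger\|^2).$$

Thus $\|F_g\|_*\le C$ and $\|u-u^\dagger\|_0\le C\beta^{1/2}$, with $C$ independent of $\beta$ and $u_0$. Since $u^\dagger\in L^3(\Omega)$, Theorem 2.9 applies when $\beta$ is small. $\square$

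*Remark.* For unconstrained controls and $r=2$, an optimal solution satisfies the analogue of the optimality system of [11]. The linearization of (1.7) in $u$ is a Fredholm operator from $V$ to $V^*$, and the controls are dense in $V^*$. The full linearization is therefore onto. The Lagrange multiplier rule gives $\xi\in V$ such that $\beta g=-(\xi,\xi|_\Gamma)$ and

$$\nu a(w,\xi)+\int_\Omega(w\cdot\nabla u+u\cdot\nabla w)\cdot\xi=\int_\Omega(u-u_0)\cdot w\qquad\forall w\in V .$$

## 4. Finite element approximations

In this section $d=2$ and $r=2$. The error estimates of [11] concern discrete solutions near a nonsingular branch. Here we estimate all discrete solutions, and we make no smallness or nonsingularity assumption.

### 4.1. The discretization

Let $X^h\subset H^1(\Omega)$ and $Q^h\subset L^2(\Omega)$, $0<h\le1$, be finite-dimensional velocity and pressure spaces. We assume that, with constants independent of $h$,

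$$\inf_{v^h\in X^h}\|v-v^h\|_1\le Ch\|v\|_2,\qquad\inf_{q^h\in Q^h}\|q-q^h\|_0\le Ch\|q\|_1,\tag{4.1}$$

$$\|q^h\|_0\le C\sup_{0\ne v^h\in X^h}\frac{\int_\Omega q^h\operatorname{div}v^h}{\|v^h\|_1}\qquad\forall q^h\in Q^h,\tag{4.2}$$

$$\|v^h\|_1\le Ch^{-1}\|v^h\|_0\qquad\forall v^h\in X^h.\tag{4.3}$$

These are the usual conditions for a stable pair on quasi-uniform meshes that fit $\Gamma$ exactly. Let $V^h$ consist of those $v^h\in X^h$ whose divergence is orthogonal to $Q^h$.

Our argument uses both identities in (1.6), but members of $V^h$ need not be solenoidal. We therefore use the energy and momentum conserving form of the nonlinearity due to Charnyi, Heister, Olshanskii, and Rebholz [4], with the boundary term appropriate to (1.3):

$$\tilde c(u,v)=\int_\Gamma(u\cdot n)(u\cdot v)-\int_\Omega u\otimes u:\nabla v-\frac12\int_\Omega|u|^2\operatorname{div}v .$$

It agrees with $c$ on $V\times V$, and $\tilde c(u,u)=\frac12\int_\Gamma(u\cdot n)|u|^2$ for every $u\in H^1(\Omega)$. The discrete problem is to find $u^h\in V^h$ such that

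$$\nu a(u^h,v^h)+\tilde c(u^h,v^h)=\langle F,v^h\rangle\qquad\forall v^h\in V^h.\tag{4.4}$$

Its solutions satisfy (1.8).

The *Stokes projection* of $(w,\pi)\in H^1(\Omega)\times L^2(\Omega)$ is the pair $(w^h,\pi^h)\in X^h\times Q^h$ determined by

$$a(w-w^h,v^h)=\int_\Omega(\pi-\pi^h)\operatorname{div}v^h,\qquad\int_\Omega q^h\operatorname{div}(w-w^h)=0$$

for all $(v^h,q^h)\in X^h\times Q^h$. If $w\in V$, then $w^h\in V^h$.

On a smooth domain, the Stokes problem with boundary condition (1.3) has solutions in $H^2\times H^1$ for data in $L^2(\Omega)\times H^{1/2}(\Gamma)$. The standard mixed error estimate and duality argument [10, Ch. II], followed by interpolation, thus give

$$\|w-w^h\|_0+h\|w-w^h\|_1\le Ch^{1+s}\big(\|w\|_{1+s}+\|\pi\|_s\big),\qquad0\le s\le1.\tag{4.5}$$

### 4.2. An estimate for all discrete solutions

**Theorem 4.1.** *Let $d=2$ and assume (4.1)–(4.3). Every solution of (4.4) satisfies*

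$$\|u^h\|_1\le C\nu(N+N^5),\qquad N=\nu^{-1}\|u^h\|_0+\nu^{-2}\|F\|_*,$$

*with $C$ independent of $h$, $\nu$, and $F$.*

*Proof.* We may take $\nu=1$. Write $u=u^h$ and $D=\|u\|_1$, so that $hD\le CN$ by (4.3). From (1.8) and (1.9) we have $D^2\le CND+CND^2$, which proves the theorem for small $N$. We may therefore assume that $D\ge N\ge c_0>0$.

Take $v$, $q$, and $\chi$ from Lemma 2.1. Then $\|v\|_1\le C$ and $\|v\|_2+\|q\|_1\le C/\rho$. Let $v^h$ be the velocity in the Stokes projection of $(v,0)$, and put $z=v-v^h$. Since $u\in V^h$, we have $a(u,z)=0$. Hence (4.4) gives

$$a(u,v)+\tilde c(u,v)=\langle F,v^h\rangle+\tilde c(u,z).\tag{4.6}$$

In the last integral of (2.3) we may subtract from $q$ its best approximation in $Q^h$. Thus

$$|a(u,v)|\le C(N+hD)/\rho\le CN/\rho .$$

Also $|\langle F,v^h\rangle|\le CN$. By (4.5) and (1.9), we have $\|z\|_1\le Ch/\rho$ and $\|z\|_{0,\Gamma}\le Ch^{3/2}/\rho$. Consequently

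$$|\tilde c(u,z)|\le C\big(N^{1/2}(hD)^{3/2}+N\,hD\big)/\rho\le CN^2/\rho .$$

Since $\tilde c(u,v)=\int_\Gamma\chi(u\cdot n)^2-\int_\Omega u\otimes u:\nabla v$, equation (4.6) implies

$$|m(x,\rho)-4m(x,\rho/2)|\le CN^2 .$$

By (1.9), $m(x,\rho_0)\le CND$. We divide the last display by $\rho^2$ and sum over dyadic radii, starting from $\rho_0$. For $\rho=2^{-j}\rho_0$ this gives

$$\int_{\Gamma_{\rho/4}(x)}(u\cdot n)^2\le\frac{m(x,\rho)}\rho\le C\Big(\rho ND+\frac{N^2}\rho\Big).$$

Choose such a radius comparable to $\rho_0(N/D)^{1/2}$. The right-hand side is then at most $CN^{3/2}D^{1/2}$, and $N/\rho\le CD$.

Cover $\Gamma$ by sets $\Gamma_i=\Gamma_{\rho/4}(x_i)$ for which the sets $\Omega_i=\Omega_{\rho/4}(x_i)$ have bounded overlap. The scaled form of (1.9) is

$$\|u\|^2_{L^4(\Gamma_i)}\le C\|u\|_{L^2(\Omega_i)}^{1/2}\big(\|\nabla u\|_{L^2(\Omega_i)}+\rho^{-1}\|u\|_{L^2(\Omega_i)}\big)^{3/2}.$$

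Hölder's inequality for sums gives $\sum_i\|u\|^2_{L^4(\Gamma_i)}\le CN^{1/2}D^{3/2}$. Therefore

$$\int_\Gamma|u\cdot n|\,|u|^2\le\max_i\|u\cdot n\|_{L^2(\Gamma_i)}\sum_i\|u\|^2_{L^4(\Gamma_i)}\le CN^{5/4}D^{7/4}.$$

Now (1.8) yields $D^2\le CND+CN^{5/4}D^{7/4}$, whence $D\le C(N+N^5)$. $\square$

### 4.3. Convergence of global minimizers

The discrete optimization problem is to minimize $\mathcal J_2(u^h,g)$ over $u^h\in V^h$ and $g\in L^2(\Omega)\times L^2(\Gamma)$, subject to (4.4) with $F=F_g$.

**Theorem 4.2.** *Let $d=2$, $\nu,\beta>0$, and $u_0\in L^2(\Omega)$. Let the controls be unconstrained, and assume (4.1)–(4.3). Each discrete problem has a global minimizer, and the discrete minimum values converge to the minimum of $\mathcal J_2$ as $h\to0$. Every sequence of discrete global minimizers with $h\to0$ has a subsequence that converges strongly in $H^1(\Omega)\times L^2(\Omega)\times L^2(\Gamma)$ to an optimal solution.*

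*Proof.* The pair $u^h=0$, $g=-(f_d,f_b)$ is admissible. Since $V^h$ is finite-dimensional, the direct method gives a minimizer $(u^h,g^h)$.

We first bound the discrete minimum from above. Let $(\hat u,\hat g)$ be an optimal solution, which exists by Theorem 3.1, and let $\hat p$ be its pressure. Then $(\hat u,\hat p)$ solves a Stokes problem with body force in $L^{3/2}(\Omega)\subset H^{1/2}(\Omega)^*$ and boundary data in $L^2(\Gamma)$. Interpolation between the $H^1$ and $H^2$ theories gives $(\hat u,\hat p)\in H^{3/2}\times H^{1/2}$. In particular, $\hat u$ is bounded and

$$\pi=\nu^{-1}\big(\hat p-\tfrac12|\hat u|^2\big)\in H^{1/2}(\Omega).$$

The velocity $w^h$ in the Stokes projection of $(\hat u,\pi)$ satisfies

$$\nu a(w^h,v^h)+\tilde c(\hat u,v^h)=\langle F_{\hat g},v^h\rangle\qquad\forall v^h\in V^h .$$

By (4.5) with $s=1/2$ and by (1.9), the tensor $T=w^h\otimes w^h-\hat u\otimes\hat u$ obeys $\|T\|_0\le Ch^{3/2}$ and $\|T\|_{0,\Gamma}\le Ch$. Using (4.3), we obtain

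$$|\tilde c(w^h,v^h)-\tilde c(\hat u,v^h)|\le C\big(h\|v^h\|_{0,\Gamma}+h^{3/2}\|v^h\|_1\big)\le Ch^{1/2}\|v^h\|_0 .$$

By the Riesz theorem, $w^h$ therefore solves (4.4) after a change of $\hat g_d$ of $L^2$-norm $O(h^{1/2})$. It follows that

$$\limsup_{h\to0}\mathcal J_2(u^h,g^h)\le\mathcal J_2(\hat u,\hat g).\tag{4.7}$$

By (4.7) and Theorem 4.1, any sequence of minimizers has a subsequence with $u^h\rightharpoonup u$ in $H^1(\Omega)$ and $g^h\rightharpoonup g$. The velocities converge strongly in $L^4(\Omega)$ and $L^4(\Gamma)$, and $u\in V$ by (4.1). By (4.5) and density, every $v\in V$ is the $H^1$ limit of its projections in $V^h$. We may thus pass to the limit in (4.4), and $(u,g)$ is admissible.

Lower semicontinuity and (4.7) show that $(u,g)$ is optimal and that the costs converge. Hence $\|g^h\|\to\|g\|$, so the controls converge strongly. Finally,

$$\nu a(u^h,u^h)=\langle F_{g^h},u^h\rangle-\frac12\int_\Gamma(u^h\cdot n)|u^h|^2\longrightarrow\nu a(u,u),$$

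which gives strong convergence in $H^1(\Omega)$. $\square$

## 5. Other boundary conditions

### 5.1. The gradient form of the Neumann condition

At artificial boundaries, (1.3) is often replaced by a condition of do-nothing type [12], which in our setting reads

$$-pn+\nu\,\partial_nu+\nu\alpha u=f_b+g_b .$$

This amounts to replacing $S(u)$ by $\nabla u$ in the form $a$. In Lemma 2.1, take $Z=0$ and $q=n\cdot\partial_nv+\alpha\,v\cdot n$. Then $\partial_nv$ is normal to $\Gamma$, and (2.3) holds again. No other step changes, so all the results of §§2–4 remain valid, with $\alpha>0$ as before.

### 5.2. Flow around fixed bodies

Suppose that $u=0$ on some connected components of $\Gamma$, and that (1.3) holds on the remaining ones, of which there is at least one. We include the no-slip condition in the definition of $V$.

The no-slip components contribute nothing to the boundary integral in (1.8). For small $\rho_0$, the test fields of §2 centered on the other components vanish near them. Theorems 2.6–2.9, with $x$ ranging over the components that carry (1.3), therefore remain valid. So do Theorems 3.1 and 3.2(b). This argument does not apply when the two boundary conditions meet on one component.
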